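# Scheduling Short-Term Goals to Nearly Maximize Everyone's Long-Term Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadi, Beyhaghi, Blum and Naggita introduced a model in which a designer posts target skill levels, and each agent moves to the nearest target above it if that target is within its improvement capacity. They showed that when capacities differ, no constant fraction of the optimal improvement can be guaranteed to each of two groups. We study the repeated version of this model, in which agents keep their gains and the designer may post any number of common targets in each round.

Repetition removes the impossibility, and we determine how much repetition is needed. Suppose capacities lie in $[1,R]$, where $R\ge2$. We construct a deterministic schedule that, after $O(\varepsilon^{-3}\log R)$ rounds, gives *every individual* a $1-\varepsilon$ fraction of the improvement it would get from private targets. The schedule depends only on $R$ and $\varepsilon$. For small $\varepsilon$, we prove that $\Omega(\varepsilon^{-3}\log R)$ rounds are necessary for worst-case initial skills, even if the designer knows the population and asks for this fraction only in total.

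We also show that the number of rounds is $\Theta(g/\varepsilon^2)$ in the worst case when there are $g\ge2$ distinct capacities and $\varepsilon$ is small. Finally, for bounded initial skills, small $\varepsilon$ and long enough horizons, we determine the number of targets needed per round up to a constant factor.

## 1 Introduction

Consider a language school that publishes a list of assignments every week. All students see the same list. Each takes the easiest assignment that would teach them something, unless it is too hard to finish in a week, in which case they skip the week. Students enroll at different levels and learn at different speeds. A private tutor could keep any one of them working at full capacity. How close can the school come to doing this for all of them with one public list?

Ahmadi, Beyhaghi, Blum and Naggita [1] formalized a single week of this problem. An agent has a skill level $p$ and an improvement capacity $\Delta$. It moves to the least target above $p$ if that target is at most $p+\Delta$. When all capacities are equal and at least $g$ targets are allowed, they give each of $g$ groups an $\Omega(1/g^3)$ fraction of its optimal improvement, and they show that more than $1/g$ is impossible. When capacities differ, they show that no guarantee depending only on $g$ exists. Short-term goals, however, are usually set for the sake of long-term progress. We keep their rule of behavior and apply it for $T$ rounds. An agent's benchmark is $\Delta T$, its improvement under private targets.

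Two difficulties arise. First, the conflict between agents persists from round to round. Slow learners need closely spaced targets, and these hold back any fast learner at the same level. Alternating between fine and coarse grids loses a fixed share of the improvement however long the program runs (Example 1). Second, fast learners must pass slow learners who started ahead of them, and an agent can be passed only in a round in which it does nothing (Lemma 1). The designer therefore faces a traffic problem on a single track.

**Main Results.** Unless a limit is stated, the number of targets per round is unrestricted. Throughout, $R\ge2$.

1. For capacities in $[1,R]$, one schedule gives every agent at least $(1-\varepsilon)\Delta T$ once $T\ge200\,\varepsilon^{-3}\ln R$. For small $\varepsilon$, this number of rounds is optimal up to a constant factor, even for total improvement in a known population. The lower bound uses initial skills spread over a range of length up to $RT$. **This is the main result of the paper.** (Theorem 2)
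2. For $g\ge2$ distinct capacities, however far apart, and small $\varepsilon$, the worst-case number of rounds is $\Theta(g/\varepsilon^2)$. (Theorem 3)
3. For every $T\ge2$, the best fraction $\alpha^*$ that can be guaranteed to everyone satisfies $\ln(1/\alpha^*)=\Theta(\rho^{1/3}+\rho)$, where $\rho=(\ln R)/T$. (Corollary 1)
4. One schedule with no parameters gives every agent, at every time $T$, improvement at least $\Delta\big(T-O((1+|\log\Delta|)\,T^{2/3})\big)$. (Theorem 5)
5. For initial skills in $[0,W]$, capacities in $[1,R]$, small $\varepsilon$ and $T\ge1600\,\varepsilon^{-3}\ln R$, the number of targets needed per round is $\Theta\big(\varepsilon^{-1}\log R+W/(\varepsilon^2T)\big)$. (Theorem 6)

Since the guarantees hold for each individual, they hold for any number of groups, including overlapping and unidentified ones. They require no pre-screening, samples or feedback. We have not optimized the constants.

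**Related work.** The closest work is [1], which is also presented in Chapter 3 of Naggita's thesis [2]. The behavioral rule and the idea of simultaneous approximate optimality come from there. We do not address the gap between its one-round bounds. Diana et al. [3] study a related one-round problem of choosing a few portfolios for several groups. Blum et al. [4] study simultaneous guarantees when a planner reveals role models.

Several papers consider improvement over time. Anderson et al. [5] place badges to steer a user's actions. Harris, Heidari and Wu [6] design sequences of regression models when effort accumulates. Huang, Alkarmi and Liu [7] design a fixed ladder of thresholds for a farsighted agent that can both game and improve. Their agents reason more richly than ours. Our subject is the interference between agents of different capacities who share targets. An offer that is accepted only below a private limit also appears in posted pricing, where Kleinberg and Leighton [8] obtain a $T^{2/3}$ rate against adversarial buyers. That rate is a cost of missing information, whereas ours remains under full information.

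Overtaking delays are studied for railways with mixed speeds [9], and queueing delays for packet routing [10]. Our lower bound borrows two ideas from analysis: the Hardy–Littlewood maximal inequality [11], and Córdoba's method of summing the overlaps of thin tubes by angle [12]. It is similar in spirit to Beck's theorem [13] that lines which are not mostly concurrent or parallel have many distinct crossing points. Everything we use is proved below.

**Organization of the Paper.** Section 2 defines the model. Section 3 constructs schedules for finitely many capacities. Section 4 states the main theorems and proves their positive parts, and Section 5 proves the lower bounds. Section 6 gives extensions and open problems. The remaining proofs are in the appendix.

## 2 Model and Preliminaries

An agent $a$ has an initial skill $p_a\in\mathbb R$ and a capacity $\Delta_a>0$. A *population* is a finite set of agents. A *schedule* is a sequence $\mathcal T_1,\mathcal T_2,\dots$ of subsets of $\mathbb R$, each having finitely many points in every bounded interval.

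**Agent behavior.** Let $x_a(t)$ be the level of $a$ after round $t$, with $x_a(0)=p_a$. In round $t$, let $\tau$ be the least element of $\mathcal T_t$ strictly above $x_a(t-1)$. If $\tau$ exists and $\tau\le x_a(t-1)+\Delta_a$, then $x_a(t)=\tau$. Otherwise $x_a(t)=x_a(t-1)$, and we say that $a$ is *idle*. We extend $x_a$ linearly between integer times.

**Welfare and fairness.** The *improvement* of $a$ over $T$ rounds is $x_a(T)-p_a$, and *social welfare* is the sum of the improvements. The *loss* of $a$, measured in rounds, is
$$\ell_a(t)=t-\frac{x_a(t)-p_a}{\Delta_a}.$$
This function is continuous and nondecreasing, and it grows by $1$ in an idle round.

**Definition 1.** A schedule is *$\alpha$-optimal for $a$ over $T$ rounds* if $x_a(T)-p_a\ge\alpha\Delta_aT$. Let $\alpha^*(T,R)$ be the supremum of all $\alpha$ such that every population with capacities in $[1,R]$ has a schedule that is $\alpha$-optimal for all its members.

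### 2.1 Basic Properties of Schedules

**Observation 1.** Two agents with the same capacity that share a level after some round stay together afterwards. Also, deleting the targets that no member of a population moves to changes no trajectory. So a population of $n$ agents never needs more than $n$ targets per round.

**Lemma 1 (Overtaking).** Suppose $0\le s_1<s_2\le T$, $x_b(s_1)<x_a(s_1)$ and $x_b(s_2)>x_a(s_2)$. Then there is a round $r\le T$, with $[r-1,r]$ meeting $[s_1,s_2]$, in which $a$ is idle and $b$ moves to the least target above $a$'s level.

*Proof.* Let $s$ be the last zero of $x_b-x_a$ before $s_2$, and let $r=\lfloor s\rfloor+1$. On $[r-1,r]$ this function is linear, vanishes at $s$ and is positive just after $s$. Hence
$$x_b(r-1)\le x_a(r-1)\le x_a(r)<x_b(r).$$
So $x_b(r)$ is the least target above $x_b(r-1)$, and therefore also the least target above $x_a(r-1)$. Agent $a$ did not reach it, so $a$ was idle. ∎

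## 3 Serving Finitely Many Capacities

All our positive results rest on the following theorem. The parameter $h_i$ controls how long an agent may wait before it is served at speed $v_i$. A smaller $h_i$ shortens this wait but interrupts slower agents more often.

**Theorem 1.** Let $0<v_1<\dots<v_M$, let $h_1,\dots,h_M$ be positive integers, and let $\sigma=\sum_i1/h_i$. Under the schedule of Algorithm 1, an agent whose capacity is at least $v_i$ during any $T$ consecutive rounds improves during those rounds by at least
$$v_i\big((1-2\sigma)T-h_i-2M-1\big),$$
whatever its level at their start.

We build the schedule out of imaginary agents that never obstruct one another. For this purpose rounds are indexed by all of $\mathbb Z$, and the real agents see only rounds $1,2,\dots$.

**Definition 2.** A *pacer* of *stride* $v$ is a strictly increasing function $f:\mathbb Z\to\mathbb Z$. Its $j$-th *step* is the interval $[jv,(j+1)v)$, and it takes this step in round $f(j)$. A *timetable* is a family of pacers, with finitely many different strides, in which steps taken in the same round are disjoint. Its schedule posts, in each round, the right endpoints of the steps taken in that round.

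**Lemma 2.** Let $f$ be a pacer of stride $v$ in a timetable. An agent with capacity at least $v$ and level at least $jv$ at the start of round $f(j)$ has level at least $(j+1)v$ at the end of that round.

*Proof.* We may assume that the level lies in $[jv,(j+1)v)$. No target of this round lies in the interior of that interval, because a step ending there would intersect it. So the least target above the agent is $(j+1)v$, which is within reach. ∎

Thus an agent never falls behind a pacer whose stride it can manage, even if other targets move it in between. It remains to fit frequent pacers of all strides on the line. We add them from slowest to fastest. Before adding a stride, we open gaps of two rounds along the paths that its pacers will follow.

**Algorithm 1.** Start with no pacers. For $i=1,\dots,M$:

1. **Make room.** For each step of each existing pacer, let $y$ be its left endpoint, let $t$ be its current round, and let $J=\lfloor y/v_i\rfloor$. Move the step to round
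$$t+2+2\left\lfloor\frac{t-J}{h_i}\right\rfloor. \tag{1}$$
2. **Insert.** For each $r\in\mathbb Z$, add a pacer of stride $v_i$ with $f_{i,r}(j)=j+r(h_i+2)$.

Output the schedule of the resulting family.

The final round of any step can be computed with $O(M)$ arithmetic operations. If the strides are integers, so are the targets.

**Lemma 3.** Algorithm 1 produces a timetable, and $f_{i,r}(j)$ is strictly increasing in $r$.

*Proof.* We use induction on the iterations. In iteration $i$, consider two existing steps whose left endpoints are at most $v_i$ apart and whose rounds are $t<t'$. Their indices satisfy $J'\le J+1$, so $t'-J'\ge t-J$. Hence (1) keeps their rounds in the same strict order.

All existing strides are less than $v_i$. So this applies to consecutive steps of one pacer, and to any two steps that intersect as intervals. The existing pacers therefore remain a timetable, and they remain ordered in $r$.

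Two new pacers never take the same step in the same round. It remains to compare an old step with a new one. An old step of index $J$ lies in $[Jv_i,(J+2)v_i)$, so it can meet only the new steps numbered $J$ and $J+1$. These are taken in rounds congruent to $J$ and $J+1$ modulo $h_i+2$. Write $t-J=qh_i+u$ with $0\le u<h_i$. Then (1) equals $J+q(h_i+2)+(u+2)$, which is in neither residue class. ∎

**Lemma 4.** In the final timetable, for all $i,r,j$ and all integers $n\ge0$,
$$f_{i,r}(j+n)-f_{i,r-1}(j)\le e^{2\sigma}(n+h_i+2M).$$

*Proof.* Let $t=f_{i,r-1}(j)$ and $t'=f_{i,r}(j+n)$, and follow $G=t'-t$ through the algorithm. At insertion, $G=n+h_i+2$. In a later iteration $m$, the two steps have indices $J\le J'$. So $G$ changes by
$$2\left\lfloor\frac{t'-J'}{h_m}\right\rfloor-2\left\lfloor\frac{t-J}{h_m}\right\rfloor\le\frac{2G}{h_m}+2.$$
There are at most $M-1$ later iterations, and $\prod_m(1+2/h_m)\le e^{2\sigma}$. The final value is therefore at most $e^{2\sigma}\big(n+h_i+2+2(M-1)\big)$. ∎

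*Proof of Theorem 1.* Let the rounds be $s+1,\dots,s+T$, and let $x$ be the agent's level after round $s$. Put $j=\lfloor x/v_i\rfloor$. By Lemma 3, there is an $r$ with $f_{i,r-1}(j)\le s<f_{i,r}(j)$. Let
$$n=\lfloor e^{-2\sigma}T-h_i-2M\rfloor\ \ge\ (1-2\sigma)T-h_i-2M-1.$$
If $n<0$, there is nothing to prove. Otherwise Lemma 4 gives $f_{i,r}(j+n)\le s+T$. Apply Lemma 2 to steps $j,\dots,j+n$ of $f_{i,r}$ in turn. The agent ends at level at least $(j+n+1)v_i>x+nv_i$. ∎

## 4 Simultaneous Near-Optimality

**Theorem 2.** Let $R\ge2$ and $0<\varepsilon<1$.

(i) There is a schedule, depending only on $R$ and $\varepsilon$, that is $(1-\varepsilon)$-optimal for every agent with capacity in $[1,R]$ over every horizon $T\ge200\,\varepsilon^{-3}\ln R$.

(ii) Suppose $\varepsilon\le10^{-6}$ and $1\le T\le10^{-10}\varepsilon^{-3}\ln R$. Then there is a population, with capacities in $[1,R]$ and initial skills in $[0,RT]$, on which every schedule has social welfare less than $(1-\varepsilon)T\sum_a\Delta_a$.

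**Theorem 3.** Let $g\ge1$ and $0<\varepsilon<1$.

(i) For any $g$ capacities, there is a schedule that is $(1-\varepsilon)$-optimal for every agent having one of them over every horizon $T\ge16g/\varepsilon^2$.

(ii) Suppose $g\ge2$, $\varepsilon\le10^{-6}$ and $1\le T\le10^{-8}g/\varepsilon^2$. Then there is a population with at most $g$ distinct capacities such that no schedule is $(1-\varepsilon)$-optimal for all its members.

**Corollary 1.** For $T\ge2$, $R\ge2$ and $\rho=(\ln R)/T$, we have $\ln(1/\alpha^*(T,R))=\Theta(\rho^{1/3}+\rho)$, with absolute constants.

*Proof.* See Appendix A. ∎

The first example shows that a long horizon does not rescue the obvious schedules.

**Example 1.** Suppose the same targets are posted in every round. If agents of capacity $1$ are to improve from every initial level, no gap between targets can exceed $1$. An agent of capacity $R$ then gets at most a $1/R$ fraction of its benchmark.

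Suppose instead that $R$ is a power of two and the rounds are divided equally among the grids $\mathbb Z,2\mathbb Z,4\mathbb Z,\dots,R\mathbb Z$. The same agent gets at most a $2/\log_2R$ fraction, however large $T$ is.

The second example shows the cost of overtaking.

**Example 2.** Let $\varepsilon\le1/12$ and $n=\lfloor1/(6\varepsilon)\rfloor$. Place an agent of capacity $1$ at $0$, and agents of capacity $2$ at $-3j\varepsilon T$ for $j=1,\dots,n$. Suppose a schedule is $(1-\varepsilon)$-optimal for all of them.

Each fast agent falls short of its benchmark by at most $2\varepsilon T$. So the fast agents finish at distinct levels, all above $T$, and each of them passes the slow agent. The rounds given by Lemma 1 are distinct, since otherwise two fast agents would land on the same target and stay together. The slow agent is thus idle at least $n$ times. Hence $\varepsilon T\ge n$, which gives $T\ge1/(12\varepsilon^2)$.

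*Proof of Theorem 3(i).* Apply Theorem 1 to the $g$ capacities, with every $h_i=\lceil4g/\varepsilon\rceil$. Then $2\sigma\le\varepsilon/2$ and $h_i+2g+1\le8g/\varepsilon\le\varepsilon T/2$. So every agent of capacity at least $v_i$ improves by at least $(1-\varepsilon)v_iT$. ∎

*Proof of Theorem 2(i).* Apply Theorem 1 with
$$M=\lceil2\varepsilon^{-1}\ln R\rceil\le4\varepsilon^{-1}\ln R,\qquad v_i=e^{(i-1)\varepsilon/2},\qquad h_i=\lceil8M/\varepsilon\rceil.$$
Then $2\sigma\le\varepsilon/4$ and $h_i+2M+1\le12M/\varepsilon$. Every $\Delta\in[1,R]$ has a stride in $[(1-\varepsilon/2)\Delta,\Delta]$. So in any $T$ consecutive rounds, an agent of capacity $\Delta$ improves by at least
$$\Delta\Big(\big(1-\tfrac34\varepsilon\big)T-48\,\varepsilon^{-2}\ln R\Big). \tag{2}$$
This is at least $(1-\varepsilon)\Delta T$ when $T\ge192\,\varepsilon^{-3}\ln R$. ∎

## 5 A Matching Lower Bound

The argument of Example 2 does not extend directly to many capacities. Agents of different capacities can gather on one target, pass a slow agent together, and then separate. A single idle round can therefore pay for many overtakings. The next theorem shows that, on a suitable population, this saves at most a constant factor.

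**Theorem 4.** Let $0<\varepsilon\le10^{-6}$, let $M\ge25$ be an integer, and let $\delta\ge\max\{32\varepsilon,1/(2M)\}$. Suppose $1\le T\le10^{-8}M/\varepsilon^2$. Put
$$v_i=e^{(i-1)\delta},\qquad L=16\varepsilon T,\qquad X=v_MT.$$
For $i=1,\dots,M$, let *class* $i$ consist of one agent of capacity $v_i$ at each multiple of $Lv_i$ in $[0,X]$. On this population, every schedule has social welfare less than $(1-\varepsilon)T\sum_a\Delta_a$.

Let $S=\sum_a\Delta_a$. Class $i$ has at least $X/(Lv_i)$ members, so $S\ge MX/L$. For the rest of the proof, suppose that some schedule violates the theorem. Equivalently,
$$\sum_a\Delta_a\ell_a(T)\le\varepsilon TS. \tag{3}$$
We reach a contradiction in four steps.

1. **Steady times.** Much of the time, a typical agent moves at nearly full speed on every time scale.
2. **Close passes.** The line is crowded, so two steady agents often pass the same level at nearly the same time.
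3. **Similar capacities.** Pairs with similar capacities cannot account for all these close passes.
4. **Different capacities.** Any other close pass forces an idle round nearby, which contradicts steadiness.

We write $|\cdot|$ for the Lebesgue measure of a set, and use the parameters
$$\eta=8\varepsilon,\qquad D=\frac{12L}{M}=\frac{24\eta T}{M},\qquad\theta_0=\frac1{2000},\qquad H=\frac{4D}{\theta_0}=\frac{192000\,\eta T}{M}.$$
Note that $L=2\eta T$. The hypotheses give
$$D<\eta T,\qquad H\le T/8,\qquad\eta H<1/8. \tag{4}$$

### 5.1 Step 1: Steady times

Call $t\in[0,T]$ *steady* for $a$ if $|\ell_a(s)-\ell_a(t)|\le\eta|s-t|$ for all $s\in[0,T]$. At a steady time $t$ we have $\ell_a(t)\le\eta T$ and
$$(1-\eta)\Delta_a|s-t|\le|x_a(s)-x_a(t)|\le\Delta_a|s-t|\qquad\text{for all }s\in[0,T]. \tag{5}$$

Let $C_a$ be the compact set of steady times in $[T/8,7T/8]$, and let $Y_a=x_a(C_a)\subseteq[0,2X]$. By (5), $x_a$ is injective on $C_a$. Let $t_a:Y_a\to C_a$ be its inverse.

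**Lemma 5.** $\sum_a|Y_a|\ge0.49\,TS$.

*Proof.* By continuity, every unsteady time lies in a relatively open interval $I\subseteq[0,T]$ on which $\ell_a$ grows by more than $\eta|I|$. A compact set of unsteady times is covered by finitely many such intervals, and a minimal subcover covers each point at most twice. So the unsteady times have measure at most $2\ell_a(T)/\eta$. By (3),
$$\sum_a\Delta_a|C_a|\ge\tfrac34TS-\frac{2\varepsilon}{\eta}TS=\tfrac12TS.$$
By (5), $t_a$ is Lipschitz with constant $1/((1-\eta)\Delta_a)$. Hence $|Y_a|\ge(1-\eta)\Delta_a|C_a|$, and the lemma follows. ∎

### 5.2 Step 2: Close passes

For distinct agents $a$ and $b$, let
$$Z_{ab}=\{y\in Y_a\cap Y_b:\ |t_a(y)-t_b(y)|\le D\}.$$

**Lemma 6.** The sum of $|Z_{ab}|$ over unordered pairs is at least $0.3\,TS$.

*Proof.* Fix a level $y$, and let $n(y)$ be the number of agents with $y\in Y_a$. Sort their times $t_a(y)$. These lie in an interval of length $3T/4$, so at most $3T/(4D)$ consecutive gaps exceed $D$. Since $D\le T/4$, the level $y$ belongs to at least
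$$n(y)-1-\frac{3T}{4D}\ge n(y)-\frac TD$$
of the sets $Z_{ab}$. Integrating over $[0,2X]$ gives
$$\sum_{\{a,b\}}|Z_{ab}|\ge0.49\,TS-\frac{2XT}{D}=0.49\,TS-\frac{MXT}{6L}\ge\Big(0.49-\frac16\Big)TS.\qquad∎$$

### 5.3 Step 3: Similar capacities

Name the members of each pair so that $\Delta_a\le\Delta_b$, and let $\theta=\ln(\Delta_b/\Delta_a)$. If $\theta>0$, then $\theta\ge\delta\ge4\eta$. In that case
$$(1-\eta)\Delta_b\ge(1-\eta)(1+\theta)\Delta_a\ge(1+\theta/2)\Delta_a. \tag{6}$$

**Lemma 7.** The pairs with $\theta\le\theta_0$ contribute at most $0.288\,TS$ to the sum in Lemma 6.

*Proof.* We first count the partners of an agent. Suppose $y\in Z_{ab}$, and let $t=t_a(y)$ and $s=t_b(y)$. From $x_a(t)=x_b(s)$ we get
$$p_a-p_b=(\Delta_b-\Delta_a)t+\Delta_b(s-t)+\big(\Delta_a\ell_a(t)-\Delta_b\ell_b(s)\big).$$
Both losses lie in $[0,\eta T]$, and $\Delta_b-\Delta_a\le\theta\Delta_b$. So by (4),
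$$|p_a-p_b|\le\Delta_b(\theta T+D+\eta T)<\Delta_b(\theta T+L).$$
Consecutive members of $b$'s class start $L\Delta_b$ apart, which rules out $\theta=0$. For $\theta>0$ we have $L\le\theta T/2$. Thus, for a fixed $a$, at most $3\theta T/L+1\le4\theta T/L$ members $b$ of that class have $Z_{ab}\ne\emptyset$.

Next we bound the contribution of one partner. Let $y<y'$ lie in $Z_{ab}$. By (5) and (6),
$$t_a(y')-t_a(y)\ge\frac{y'-y}{\Delta_a},\qquad t_b(y')-t_b(y)\le\frac{y'-y}{(1+\theta/2)\Delta_a}.$$
The two left sides differ by at most $2D$. Therefore
$$\frac{y'-y}{\Delta_a}\cdot\frac{\theta}{2+\theta}\le2D,$$
and so $|Z_{ab}|\le6D\Delta_a/\theta$.

For a fixed $a$, one class thus contributes at most
$$\frac{4\theta T}{L}\cdot\frac{6D\Delta_a}{\theta}=\frac{288\,\Delta_aT}{M}.$$
The number of classes with $0<\theta\le\theta_0$ is at most $\theta_0/\delta\le M/1000$. Summing over these classes and over $a$ proves the lemma. ∎

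### 5.4 Step 4: Different capacities

**Lemma 8.** If $\theta>\theta_0$, then $Z_{ab}=\emptyset$.

*Proof.* Suppose $y\in Z_{ab}$, and let $t=t_a(y)$. By (4), the times $t\pm H$ lie in $[0,T]$. They lie on opposite sides of $t_b(y)$, each at distance at least $H-D$ from it. By (6),
$$(1-\eta)\Delta_b(H-D)\ge(1+\theta_0/2)(1-\theta_0/4)\Delta_aH>\Delta_aH.$$
Applying (5) to both agents gives
$$x_b(t-H)<y-\Delta_aH\le x_a(t-H),\qquad x_b(t+H)>y+\Delta_aH\ge x_a(t+H).$$
By Lemma 1, $a$ is idle in a round $r$ such that $[r-1,r]$ meets $[t-H,t+H]$. But $t$ is steady for $a$, so
$$1=\ell_a(r)-\ell_a(r-1)\le\eta\big(|r-t|+|r-1-t|\big)\le\eta(2H+2)<1,$$
a contradiction. ∎

### 5.5 Putting everything together

*Proof of Theorem 4.* Lemmas 7 and 8 bound the sum of all $|Z_{ab}|$ by $0.288\,TS$. This contradicts Lemma 6, so no schedule satisfies (3). ∎

*Proof of Theorem 2(ii).* Take $\delta=32\varepsilon$ and $M=\lceil(\ln R)/\delta\rceil$. Then $M\ge25$, $M\delta\ge\ln2>1/2$ and $v_M<R$. Also $10^{-8}M/\varepsilon^2\ge10^{-10}\varepsilon^{-3}\ln R$. So Theorem 4 applies. ∎

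*Proof of Theorem 3(ii).* For $g\ge25$, apply Theorem 4 with $M=g$ and $\delta=\ln2$. For $2\le g\le24$, use Example 2. ∎

**Remark (other designers and benchmarks).** Theorem 4 bounds the welfare of every schedule on one fixed population. It therefore also applies to adaptive designers, and to randomized designers in expectation.

If $16\varepsilon T\ge1$, then members of a class start at least one capacity apart. Each class, served alone, then attains its full benchmark. In this range the lower bound also holds when the classes are the groups and each is compared with its own optimum, as in [1].

## 6 Extensions and Open Problems

### 6.1 Extension 1: Unknown horizon and unknown range of capacities

The schedule of Theorem 2 depends on $R$ and $\varepsilon$. Both parameters can be removed.

**Theorem 5.** There is a single schedule under which every agent $a$, for every $T\ge1$, satisfies
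$$\ell_a(T)\le72\,\big(2+|\log_2\Delta_a|\big)\,T^{2/3}.$$

*Proof.* See Appendix B. ∎

In particular, every agent's long-run rate of improvement equals its capacity. By Theorem 2(ii), the exponent $2/3$ cannot be lowered, even for capacities in $[1,2]$.

### 6.2 Extension 2: The number of targets per round

Our schedules serve the whole real line, so they post infinitely many targets. When initial skills are bounded, most pacers can be discarded, and the number that remain is optimal up to a constant factor.

**Theorem 6.** Let $R\ge2$, $W\ge0$, $0<\varepsilon\le1/100$ and $T\ge1600\,\varepsilon^{-3}\ln R$. Let $k$ be the least number of targets per round with which a schedule can be $(1-\varepsilon)$-optimal over $T$ rounds for all agents with $p\in[0,W]$ and $\Delta\in[1,R]$. Then
$$k=\Theta\left(\frac{\log R}{\varepsilon}+\frac{W}{\varepsilon^2T}\right).$$

*Proof.* See Appendix B. ∎

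### 6.3 Extension 3: Late arrivals and changing capacities

Bound (2) holds in every window of rounds, so agents may enroll at any time. Capacities may also change. Suppose an agent's capacity $\Delta(t)$ takes the values $\Delta^{(1)},\dots,\Delta^{(m)}\in[1,R]$ on $m$ consecutive blocks of rounds. Adding (2) over the blocks shows that its improvement is at least
$$(1-\varepsilon)\sum_t\Delta(t)-48\,\varepsilon^{-2}\ln R\sum_{u=1}^m\Delta^{(u)}.$$
The designer does not need to detect the changes.

### 6.4 Open Problems: Narrow populations and farsighted agents

Our lower bound uses initial skills spread as widely as the fastest agent can travel. A narrower population needs less overtaking, and we do not determine how the number of rounds depends on that width. We also assume, as [1] does, that an agent always takes the nearest reachable target. It is open whether similar guarantees hold for agents who may decline a target now in order to face easier ones later.

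## Appendix A: Missing Proofs of Section 4

Short horizons need one more lower bound.

**Lemma 9.** $\alpha^*(T,R)\le2R^{-1/(2T)}$.

*Proof.* Let $\alpha=2R^{-1/(2T)}$. We may assume $\alpha\le1$. Fix $X>(2T+1)RT$. For $i=0,\dots,2T$, let $\Delta_i=(2/\alpha)^i\in[1,R]$, and tile $[0,\infty)$ with half-open blocks of length $\alpha\Delta_iT$. Put an agent of capacity $\Delta_i$ at the left end of each block contained in $[0,X)$. For each $i$, these blocks have total length at least $X-RT$.

Suppose a schedule is $\alpha$-optimal for all these agents, so that each crosses its whole block. Let $d_t(y)$ be the distance from $y$ to the least element of $\mathcal T_t$ above $y$, or $\infty$ if there is none.

Consider an agent $a$ of capacity $\Delta_i$. Every $y$ in its block satisfies $x_a(t-1)\le y<x_a(t)$ for some round $t$, and then $d_t(y)=x_a(t)-y\le\Delta_i$. The points for which this distance is at most $\alpha\Delta_i/2$ have measure at most $T\alpha\Delta_i/2$, which is half the block. Hence
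$$\sum_{t=1}^T\big|\{y\in[0,X):\ \alpha\Delta_i/2<d_t(y)\le\Delta_i\}\big|\ge\frac{X-RT}{2}.$$
The ranges $(\alpha\Delta_i/2,\Delta_i]$ are disjoint. Summing over $i$ gives $(2T+1)(X-RT)/2\le TX$, which contradicts the choice of $X$. ∎

*Proof of Corollary 1.* We first bound $\ln(1/\alpha^*)$ from above. If $\rho\le1/1600$, apply Theorem 2(i) with $\varepsilon=(200\rho)^{1/3}\le1/2$. This gives $\ln(1/\alpha^*)\le2\varepsilon=O(\rho^{1/3})$.

Now let $\rho>1/1600$. If $T\ge64$, put $g=\lfloor T/64\rfloor\ge T/128$. The proof of Theorem 3(i), with $\varepsilon=1/2$ and strides $R^{(i-1)/g}$, gives $\alpha^*\ge\frac12R^{-1/g}\ge\frac12e^{-128\rho}$. If $2\le T<64$, post $\mathbb Z$ in every round. Every agent improves by at least $T-1\ge T/2$, so $\alpha^*\ge1/(2R)\ge\frac12e^{-64\rho}$. In both cases $\ln(1/\alpha^*)=O(\rho)$.

In the other direction, Theorem 2(ii) gives
$$\ln(1/\alpha^*)\ge\min\{10^{-6},(10^{-10}\rho)^{1/3}\},$$
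which suffices for $\rho\le3$. For $\rho>3$, Lemma 9 gives $\ln(1/\alpha^*)\ge\rho/2-\ln2\ge\rho/4$. ∎

## Appendix B: Missing Proofs of Section 6

*Proof of Theorem 5.* Divide the rounds into epochs of lengths $1,2,4,\dots$, and use a new timetable in each. Consider an epoch of length $N$. For $m\in\mathbb Z$, let $\varepsilon_m=(1+|m|)N^{-1/3}$. For each $m$ with $\varepsilon_m\le1$, include the strides
$$2^m(1+u\varepsilon_m),\qquad u\in\mathbb Z,\quad0\le u<1/\varepsilon_m,$$
each with parameter $h=\lceil\varepsilon_mN\rceil$. There are at most $2/\varepsilon_m$ strides for each $m$. Since $\sum_{m\in\mathbb Z}(1+|m|)^{-2}<5/2$, we have
$$M\le\sum_m\frac2{\varepsilon_m^2}\le5N^{2/3},\qquad\sigma\le\sum_m\frac2{\varepsilon_m^2N}\le5N^{-1/3}.$$

Fix an agent and let $m=\lfloor\log_2\Delta\rfloor$. If $\varepsilon_m\le1$, some stride lies in $[(1-\varepsilon_m)\Delta,\Delta]$. By Theorem 1, the agent's loss over any initial part of the epoch is at most
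$$\varepsilon_mN+2\sigma N+\lceil\varepsilon_mN\rceil+2M+1\le24(1+|m|)N^{2/3}.$$
If $\varepsilon_m>1$, the same bound holds because the loss is at most $N<\varepsilon_mN$.

Every epoch begun by round $T$ has length at most $T$, so the values $N^{2/3}$ of these epochs sum to less than $3T^{2/3}$. Finally, $1+|m|\le2+|\log_2\Delta|$. ∎

*Proof of Theorem 6.* **Upper bound.** Take the timetable of Theorem 2(i) with $\varepsilon/2$ in place of $\varepsilon$. It has $M=O(\varepsilon^{-1}\log R)$ strides, and $\sum_i1/v_i=O(1/\varepsilon)$. For each $i$ and each multiple $q$ of $\varepsilon Tv_i/2$ in $[0,W]$, keep the pacer that the proof of Theorem 1 selects for stride $v_i$, level $q$ and $s=0$. Discard all other pacers.

What remains is a timetable. The number of its pacers, and hence of its targets per round, is at most
$$\sum_i\left(1+\frac{2W}{\varepsilon Tv_i}\right)=O\left(\frac{\log R}{\varepsilon}+\frac W{\varepsilon^2T}\right).$$
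Given an agent $(p,\Delta)$, let $v_i$ be the largest stride at most $\Delta$, and let $q$ be the largest of the corresponding multiples at most $p$. By Lemma 2, the agent never falls behind the pacer kept for $(i,q)$. By the calculation for Theorem 2(i), it therefore ends at level at least
$$q+(1-\varepsilon/2)\Delta T\ge p+(1-\varepsilon)\Delta T.$$

**Lower bound.** Let $v_i=e^{32\varepsilon(i-1)}$ for $1\le i\le M=\lceil(\ln R)/(32\varepsilon)\rceil$. Put an agent of capacity $v_i$ at each multiple of $2\varepsilon Tv_i$ in $[0,W]$. At least $(\ln2)/(32\varepsilon)$ of these capacities are at most $2$. So the number of agents is
$$n\ge\max\left\{M,\ \frac W{2\varepsilon T}\sum_i\frac1{v_i}\right\}=\Omega\left(\frac{\log R}{\varepsilon}+\frac W{\varepsilon^2T}\right).$$

Suppose every agent has loss at most $\varepsilon T$. Agents of equal capacity then finish at distinct levels, so by Observation 1 they never share a level after any round. Each agent also satisfies
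$$\sum_{t=1}^{T-1}\big(\ell_a(t+1)-\ell_a(t-1)\big)\le2\varepsilon T\le4\varepsilon(T-1).$$
By averaging and Markov's inequality, there is a $t$ at which at least $n/2$ agents have $\ell_a(t+1)-\ell_a(t-1)\le8\varepsilon$. Each of these agents moves in both rounds $t$ and $t+1$, each time by a distance in $[(1-8\varepsilon)\Delta_a,\Delta_a]$.

If two of them landed on the same target in round $t$, they would move the same distance in round $t+1$. The ratio of the smaller capacity to the larger would then be at least $1-8\varepsilon>e^{-32\varepsilon}$. Their capacities would thus be equal, which is impossible for agents that share a level. Hence $\mathcal T_t$ has at least $n/2$ elements. ∎
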